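# When Can Parallel LLM Reasoning Reuse Intermediate Results at Constant Overhead?

Claude

*Autonomous unpublished manuscript*

## Abstract

A reasoning system can run independent steps side by side and pass each result to many later steps. When checks are noisy, confirming every result before use multiplies the work by a logarithm, while using results early risks rollbacks that delay the task. We determine the worst-case tradeoff in an oracle model. A task is a known acyclic graph with one output, at most $N$ steps, depth at most $D$, fan-in at most $\Delta$, and arbitrary fan-out. Generation from correct inputs succeeds with constant probability. Given all earlier calls, each check has a constant advantage at noticing an error that began within the last $\ell$ steps. For $2\le\Delta\le N$ and $8\lceil\log_\Delta N\rceil\le D\le N$, succeeding with probability $2/3$ within $D+s$ rounds of generation takes

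$$\Theta\!\left(N\left[\log\Delta+\frac{\log N}{\ell}+\min\left\{\frac{D\log\Delta}{s+1},\ \log\Big(1+\frac{N}{s+1}\Big)\right\}\right]\right)$$

expected calls in the worst case. A local rollback rule attains the upper bound on every task. The lower bound covers all adaptive procedures that observe only check verdicts. In particular, bounded fan-in and $\ell\ge\log N$ permit $O(N/\varepsilon)$ calls and $(1+\varepsilon)D$ rounds simultaneously.

## 1 Introduction

Large reasoning tasks are rarely a single chain. A proof has lemmas and a program has modules, and many of these can be produced at the same time. With perfect steps, a task of $N$ steps and depth $D$ takes $N$ calls and $D$ rounds. Unreliable steps can increase both quantities.

Liu et al. (2026) analyze the reuse of checked results along a chain. Their procedure never revisits an accepted state, so it needs an accepted-state error of order $1/N$. With checks of constant quality, they obtain total cost $O(N\log N)$. MAKER reaches the same order by voting (Meyerson et al., 2025). On a chain, backtracking in the style of Feige et al. (1994) removes the logarithm, provided that later checks can notice earlier errors.

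Parallel reuse makes backtracking harder. Consider a lemma used by a thousand later steps. If the lemma is wrong, some of those steps will pass their checks anyway and spread the error. If it is right, some will fail by chance and cast doubt on it. Discarding the lemma destroys everything built on it.

The deadline adds a second difficulty. The output waits for its slowest dependency path, and there may be exponentially many paths. A rule with little delay on a typical path can therefore still be slow.

This report shows that a task of bounded fan-in can be completed with linear work in nearly the time of an error-free run, if checks can notice errors from $\log N$ steps earlier. The number of times a result is reused does not matter. We also determine, in the worst case, the cost of larger fan-in, shorter-sighted checks, and a tighter deadline.

**Report overview.** All results concern single-output tasks in the oracle model of Section 2.

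- **(a) Reliability under a deadline.** A local rollback procedure controls work and latency together on every task graph (Theorem 1).
- **(b) Matching lower bound.** Its work is optimal in the worst case, jointly in all five parameters, when $\Delta\le N$ and $8\lceil\log_\Delta N\rceil\le D\le N$ (Theorem 2).
- **(c) Checking time.** For bounded fan-in and $\ell\ge\log N$, linear work gives time $(1+\varepsilon)D+1$ even if checks are as slow as generation (Corollary 1).

## 2 Preliminaries

We define tasks, the two kinds of calls, and the cost metrics. Logarithms are natural unless a base is shown.

### 2.1 Tasks, Versions, and Cost Metrics

A *task* is a directed acyclic graph whose vertex set $V$ consists of *steps*. An edge $u\to v$ means that the *child* $v$ uses the result of its *parent* $u$. Every step has a directed path to a single *output* step. There are at most $N\ge2$ steps, at most $D$ steps on any directed path, and at most $\Delta\ge2$ parents per step. The number of children, $\operatorname{out}(v)$, is unrestricted. We write $\operatorname{dist}(u,v)$ for the number of edges on a shortest directed path from $u$ to $v$.

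A *generation call* for $v$ takes one version of each parent and returns a new *version* of $v$. The *derivation* of a version consists of that version and the derivations of its inputs. Inputs must be consistent, so a derivation contains only one version of any step.

Each version is either *correct* or *wrong*, and this status is hidden. A version with a wrong input is wrong. A *first error* is a wrong version whose inputs are all correct. A *check call* takes a version and accepts or rejects it. Procedures observe only these verdicts. They succeed if they return a correct version of the output.

The *work* $W$ is the total number of calls. A *round* is one parallel batch of generation calls, followed by checks. The deadline is $D+s$ rounds, where the integer $s\ge0$ is the *slack*. Our procedure uses at most four batches of checks per round. Our lower bound allows arbitrarily many.

### 2.2 Generation and Checking

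Fix $0<p<1$ and $0<b<a\le1$. Implicit constants may depend on these three numbers. Let $\ell\in\{1,2,\ldots,\infty\}$ be the *look-back* of the checker. A version of $v$ is *exposed* if its derivation contains a first error at a step $u$ with $\operatorname{dist}(u,v)<\ell$.

Calls in a batch are answered in the order listed. An environment is *admissible* if the following hold, conditional on all earlier verdicts and the correctness of all earlier versions:

1. Generation from correct inputs is correct with probability at least $p$.
2. A correct version is accepted with probability at least $a$.
3. An exposed version is accepted with probability at most $b$.

Checks of other wrong versions may behave arbitrarily. For $\ell=1$, the guarantees apply only at correct inputs, as in the binary-checking model of Liu et al. (2026).

A *test of strength $z$* makes $\lceil2(z+1)/(a-b)^2\rceil$ parallel checks of one version. The version passes if at least a fraction $(a+b)/2$ accept. On a correct or exposed version, the test errs with probability at most $e^{-z}$. Confirming every result by a union bound uses $z\approx\log N$, which is the source of the usual logarithmic overhead.

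## 3 Work and Latency of Parallel Reuse

Write $\sigma=s+1$ and define

$$\Lambda=\log\Delta+\frac{\log N}{\ell}+\min\left\{\frac{D\log\Delta}{\sigma},\ \log\Big(1+\frac N\sigma\Big)\right\}.$$

### 3.1 Local Rollback and Reliable Completion

The procedure has a target failure probability $\delta$ and a protection level $x$. Put $\omega(v)=1+\operatorname{out}(v)/\Delta$, so that $\sum_v\omega(v)\le2N$.

At most one version of each step is *retained* at a time. A step is *ready* if it has no retained version and all its parents do. The *cone* of a retained version consists of that version and the retained versions of all its descendants.

**Attempts.** Attempts at a step are numbered over the whole run. The $j$th attempt at $v$ proceeds as follows.

1. Generate $\lceil jx/p\rceil$ candidates from the retained parents.
2. Screen the first $\lceil(\log x)/p\rceil$ candidates with tests of strength $2\log x$.
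3. Give the first one that passes, if any, an *admission test*. Its strength is $2jx\,\omega(v)$, plus $\log(1/\delta)$ if $v$ is the output.
4. If no candidate has been admitted, give every candidate a fresh admission test and admit the first that passes.

The attempt *fails* if nothing is admitted. Screening serves only to make the expensive last stage rare.

**Rounds.** Each retained version has an integer counter, initially zero. A round has three phases.

- **Attempt.** Every step that is ready at the start of the round makes an attempt. Admitted candidates are retained.
- **Audit.** Test each retained version that has a positive counter or is an input of an attempt that just failed. Use one test of strength $jx$, where $j$ is the attempt that produced the version. Add one to its counter if it fails, and subtract one if it passes.
- **Rollback.** A version is *convicted* if its counter is at least the size of its cone. Remove the cones of all convicted versions.

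The procedure returns when the output is retained at the end of a round. It gives up at the deadline or at a work cap specified in Appendix B.5.

> **Theorem 1 (Reliable completion under a deadline).** For every task, $\ell\ge1$, $s\ge0$, and $\delta\in(0,1/2]$, there is a choice of $x$ with the following property. In every admissible environment, the procedure succeeds within $D+s$ rounds with probability at least $1-\delta$, and
> $$\mathbb E[W]=O\!\left(N\Big[\Lambda+\Big(\frac1\ell+\frac1\sigma\Big)\log\frac1\delta\Big]+\log\frac1\delta\right).$$

The conviction rule asks for evidence in proportion to the work it would destroy. Removing a large correct cone requires many mistaken audits. Removing a large wrong cone is slow, but that cone exists only because of many mistaken admissions. In both cases the lost time is at most proportional to the number of mistakes. The factor $\omega(v)$ keeps wrong cones small despite unrestricted fan-out.

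A late finish is then traced to a small set of steps that can be described by moving from children to parents. The number of such sets depends on fan-in alone. Appendices B.1–B.5 give the proof.

### 3.2 Expected Work under a Deadline

For a given task, consider the procedures that succeed within $D+s$ rounds with probability at least $2/3$ in every admissible environment. Take the infimum of their worst-case expected work. Let $W^*(N,D,\Delta,\ell,s)$ be the maximum of this quantity over tasks.

> **Theorem 2 (Worst-case work–latency tradeoff).** Suppose $2\le\Delta\le N$ and $8\lceil\log_\Delta N\rceil\le D\le N$. For all $\ell\ge1$ and $s\ge0$,
> $$W^*(N,D,\Delta,\ell,s)=\Theta(N\Lambda),$$
> with constants depending only on $p,a,b$.

A task with exactly $N$ steps has depth at least $\log_\Delta N$, so the depth condition excludes only a constant-factor range.

Each term of $\Lambda$ has its own cause. A step with $\Delta$ inputs needs all of them to be correct at once. A check with look-back $\ell$ gives evidence about only $\ell$ steps of a chain. A tight deadline forces most parts of the task to finish without any retry. Appendix B.6 proves the three bounds.

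**Example: slack and overhead.** Take $\Delta=2$, $D=\sqrt N$, and $\ell\ge\log N$. Theorem 2 gives the following.

| Slack $s$ | Worst-case work |
|---|---|
| $0$ | $\Theta(N\log N)$ |
| $D/\log N$ | $\Theta(N\log N)$ |
| $D/\sqrt{\log N}$ | $\Theta(N\sqrt{\log N})$ |
| $D/100$ | $\Theta(N)$ |

For $1/\log N\le\varepsilon\le1/2$, slack $\varepsilon D$ costs a factor $\Theta(1/\varepsilon)$ here. On a chain, where $D=N$, Theorem 1 gives the much smaller factor $O(\log(1/\varepsilon))$.

### 3.3 Checking Time and Computation

A round counts generation as the slow operation. The constant-overhead conclusion also holds when every call takes time.

> **Corollary 1 (Constant overhead).** Fix $\Delta$ and $\delta$, and suppose $\ell\ge\log N$ and $\varepsilon\in(0,1]$. Every task can be solved with probability at least $1-\delta$ in each of the following ways.
>
> (a) Within $(1+\varepsilon)D$ rounds, with expected work $O(N/\varepsilon)$.
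>
> (b) Within time $(1+\varepsilon)D+1$, with expected work $O_\varepsilon(N)$, when every call takes one time unit.
>
> (c) In expected time $O(N/P+D)$, when every call takes one time unit and at most $P$ run at once.

Part (b) generates the next round speculatively while the current round is checked. Part (c) matches the order of the scheduling bound for error-free computation (Brent, 1974). Appendix B.7 gives the proof.

## 4 Related Work

**Reuse and verification in reasoning.** Liu et al. (2026) and Meyerson et al. (2025) protect each step of a chain separately. Rohatgi et al. (2025) use random backtracking to sample with an imperfect process verifier. Li et al. (2026) and Chen et al. (2026) locate errors in a completed trace with noisy interval checks. Our bounds concern the construction of a whole dependency graph under a deadline.

**Noisy computation.** Feige et al. (1994) replace repeated queries by a backtracking random walk. Linear work on a chain with unlimited look-back follows from that technique, and we do not claim it as new. Rajagopalan and Schulman (1994) simulate network protocols over noisy links with a slowdown logarithmic in the maximum degree. In their setting every link transmits in every round. Here only executed calls are charged, fan-out is unrestricted, and the slowdown can approach one.

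**Task graphs and accumulated errors.** The closest scheduling model is supervised distributed computing (Augustine et al., 2025, 2026), in which some workers executing a task graph are adversarial. Honest workers there verify their inputs reliably, and the degree parameter includes fan-out. Ben-Eliezer et al. (2023) and Brandenberger et al. (2024) study whether local checking eventually eliminates errors from a randomly growing dependency graph. We require a prescribed graph to be completed correctly by a given time.

**Proof techniques.** Optimistic execution with rollback appears in Time Warp (Jefferson, 1985). The audit counter is a sequential test in the manner of Wald (1945), with a moving threshold. The latency proof is a delay-sequence argument, a method used in packet routing (Upfal, 1984). Two of the lower bounds use a change of measure familiar from noisy computation (Feige et al., 1994; Gács and Gál, 1994).

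## 5 Discussion

**Conditions for constant overhead.** In the range of Theorem 2, worst-case work is linear exactly when $\Delta=O(1)$, $\ell=\Omega(\log N)$, and $s+1=\Omega(D)$. With $\ell=1$, no adaptive procedure improves on order $N\log N$ in the worst case. Removing the logarithm from the majority-checking bound of Liu et al. therefore requires a checker that notices inherited errors.

**Reuse and aggregation.** Sending one result to many steps does not change the order of the work, since those steps pay for its stronger admission test. Combining many results in one step costs a factor $\log\Delta$ in the worst case.

## 6 Conclusion

In this model, local rollback attains the optimal worst-case tradeoff between work and latency throughout the stated parameter range. With bounded fan-in and logarithmic look-back, constant-quality checks give linear work and a delay of an arbitrarily small fraction of the depth.

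## Limitations

**Checks.** Repeated checks must keep a conditional advantage, which excludes persistent blind spots. All checks have unit cost. If a check must reread $\ell$ steps, that cost has to be added.

**Tasks.** The graph and the bounds $p,a,b,\ell$ are known in advance. Correctness refers to the entire derivation, so accidental recovery from a wrong input is not credited.

**Optimality.** Theorem 2 is a worst-case statement at constant failure probability. Individual graphs can be cheaper, and we do not claim that the dependence on $\delta$ in Theorem 1 is optimal. The lower bound does not cover procedures that extract further information from the generated text. We report no experiments.

## References

- J. Augustine, C. Scheideler, J. Werthmann. Supervised distributed computing. Euro-Par, 2025.
- J. Augustine, H. Hillebrandt, M. Kumar, C. Scheideler, J. Werthmann. Supervised distributed computing: Efficiency and robustness under a majority of adversarial workers. arXiv:2605.14784, 2026.
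- O. Ben-Eliezer, D. Mikulincer, E. Mossel, M. Sudan. Is this correct? Let's check! ITCS, 2023.
- A. Brandenberger, C. Marcussen, E. Mossel, M. Sudan. Errors are robustly tamed in cumulative knowledge processes. COLT, 2024.
- R. P. Brent. The parallel evaluation of general arithmetic expressions. *JACM*, 1974.
- Y. Chen, Z. Lin, M. Cao, X. Tang, H. Guo. How much should a verifier read at once? arXiv:2612.10782, 2026.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. *SIAM J. Computing*, 1994.
- P. Gács, A. Gál. Lower bounds for the complexity of reliable Boolean circuits with noisy gates. *IEEE Trans. Information Theory*, 1994.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- D. Jefferson. Virtual time. *ACM TOPLAS*, 1985.
- H. Li, K. Song, M. Wang, S. Song, J. Hao, J. Sun. SparseCheck: Sublinear verification and targeted repair for long language-model reasoning traces. arXiv:2612.05417, 2026.
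- D. Liu, Z. Wang, X. Liu, J. Li, Y. Hu, M. Tang, B. Dai, J. Fu. When can LLM reasoning reliably reuse intermediate results? arXiv:2610.27662, 2026.
- E. Meyerson et al. Solving a million-step LLM task with zero errors. arXiv:2511.09030, 2025.
- S. Rajagopalan, L. Schulman. A coding theorem for distributed computation. STOC, 1994.
- D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.
- E. Upfal. Efficient schemes for parallel communication. *JACM*, 1984.
- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 1945.

## Appendix A. Modeling Assumptions and Their Scope

**Dependence between calls.** An admissible environment may adapt to the whole run. We can nevertheless realize it with independent variables. Label each possible call by its step, attempt number, role, and position, and give each label an independent uniform variable $U\in[0,1]$. Audits are labeled by the attempt that produced the audited version and by their order.

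Declare a generation correct, or a check accepting, when its $U$ is at most the conditional probability of that outcome. Each label is determined by the past and used at most once, so the run has the right distribution.

**Standard inequalities.** The mean of $m$ independent variables in $[0,1]$ deviates from its expectation by at least $t$ in a given direction with probability at most $e^{-2mt^2}$ (Hoeffding, 1963). A nonnegative supermartingale starting at one ever reaches $K$ with probability at most $1/K$ (Ville, 1939).

## Appendix B. Proofs and Supporting Analysis

In B.1–B.4, we take $\ell=\infty$ and run the procedure without a deadline or work cap. Put $\lambda=x/32$. Assume that $\lambda\ge\max\{2,\log\Delta\}$ and that $x$ is large enough to give $\lceil jx/p\rceil+1\le e^{jx}$ for all $j\ge1$.

Throughout a run, the inputs of a retained version are retained. Hence the cone of a wrong version contains only wrong versions.

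### B.1 Fault Scores

*Flag* a test if its uniforms permit a mistake. This means that the fraction with $U\le a$ is below $(a+b)/2$, or the fraction with $U\le b$ is at least $(a+b)/2$. An unflagged test gives the right answer on any version. By Hoeffding's inequality, a test of strength $z$ is flagged with probability at most $e^{-z}$.

For each step $v$ and each $j\ge1$, whether or not that attempt occurs, define three variables.

- $G_{v,j}$ indicates that no generation call of the attempt has $U\le p$.
- $B_{v,j}$ indicates that one of its $\lceil jx/p\rceil+1$ possible admission tests is flagged.
- $Y_{v,j}=\sup_{n\ge0}(4e_n-n)$, where $e_n$ counts the flags among the first $n$ possible audits of its version.

These variables are all independent. We have $\Pr(G_{v,j}=1)\le e^{-jx}$ and $\Pr(B_{v,j}=1)\le e^{-jx\omega(v)}$.

An attempt admits a wrong version only if $B_{v,j}=1$. An attempt with correct inputs fails only if $G_{v,j}+B_{v,j}\ge1$. Since $e_n\le(n+Y)/4$, the counter $c_n$ of a version after $n$ audits satisfies

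$$c_n\le\frac{Y-n}{2}\ \text{ if it is correct},\qquad c_n\ge\frac{n-Y}{2}\ \text{ if it is wrong}.\tag{1}$$

Define the *score* $S_v=\sum_j(G_{v,j}+B_{v,j}+Y_{v,j})$. Call $v$ *leaky* if some $B_{v,j}=1$. Then

$$\Pr(v\text{ is leaky})\le2e^{-32\lambda\omega(v)},\qquad \mathbb E\,e^{4\lambda S_v}\le2.\tag{2}$$

The first inequality is a geometric sum. For the second, $\exp\big(\tfrac{jx}4(4e_n-n)\big)$ is a supermartingale, because its expected multiplier is at most $e^{-jx}e^{3jx/4}+e^{-jx/4}\le1$. Thus each of the three integer variables $\xi$ indexed by $(v,j)$ satisfies $\Pr(\xi\ge k)\le e^{-jxk/4}$. It follows that $\mathbb E\,e^{x\xi/8}\le1+2e^{-jx/8}$. Multiplying gives $\mathbb E\,e^{xS_v/8}\le\exp(12e^{-x/8})\le2$.

For $Q\subseteq V$, let $Q^+$ consist of $Q$ and its parents. For $I\subseteq V$, let $Z[I]$ be the set of steps reachable from $I$ along directed paths consisting entirely of leaky steps. This includes the leaky members of $I$. Define

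$$X_1(Q)=\sum_{u:\ \operatorname{dist}(u,Q)\le S_u}S_u,\qquad X_2(Q)=\sum_{u\in Z[Q^+]}S_u,\qquad X(Q)=X_1(Q)+X_2(Q).$$

> **Proposition 1 (Exponential moment).** For every fixed $Q$, $\ \mathbb E\,e^{\lambda X(Q)/2}\le\exp(|Q|e^{-\lambda})$.

*Proof.* **Step 1: Faults upstream of $Q$.** By (2), $\mathbb E[e^{\lambda S_u};S_u\ge k]\le2e^{-3\lambda k}$. At most $|Q|\Delta^d$ steps have distance $d$ to $Q$. Such a step contributes only if $S_u\ge\max\{d,1\}$. Independence and $\Delta\le e^\lambda$ give

$$\log\mathbb E\,e^{\lambda X_1(Q)}\le2|Q|\Big(e^{-3\lambda}+\sum_{d\ge1}e^{-2\lambda d}\Big)\le6|Q|e^{-2\lambda}\le|Q|e^{-\lambda}.$$

**Step 2: Leaky clusters.** Put $\zeta=e^{-3\lambda}$, so that $\zeta\operatorname{out}(v)\le\omega(v)$. By Cauchy–Schwarz and (2),

$$\mathbb E[e^{\lambda S_v};v\text{ leaky}]\,(1+\zeta)^{\operatorname{out}(v)}\le2e^{-16\lambda\omega(v)}e^{\omega(v)}\le\zeta.\tag{3}$$

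We claim that $\mathbb E\exp\big(\lambda\sum_{u\in Z[I]}S_u\big)\le(1+\zeta)^{|I|}$ for every $I$. The empty case is trivial. Otherwise fix a topological order and use backward induction on the earliest member $v$ of $I$.

If $v$ is not leaky, then $Z[I]=Z[I\setminus\{v\}]$. If it is, then $Z[I]=\{v\}\cup Z[I']$, where $I'$ replaces $v$ by its children. Both remaining clusters involve only later steps, whose variables are independent of those of $v$. By induction and (3), the expectation is at most $(1+\zeta)^{|I|-1}(1+\zeta)$, proving the claim.

Since $|Q^+|\le2e^\lambda|Q|$, we obtain $\mathbb E\,e^{\lambda X_2(Q)}\le\exp(|Q|e^{-\lambda})$. Cauchy–Schwarz combines the two steps. ∎

### B.2 Rounds Lost to Repeated Attempts

A *repeat* is any attempt after the first at its step. Let $R(Q)$ count the rounds in which some step of $Q$ makes a repeat. It matters that we count rounds, since many steps may wait on the same wrong cone together.

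> **Proposition 2 (Faults account for lost rounds).** In every run, $R(Q)\le7X(Q)$ for every $Q$. Moreover, wrong versions at steps of $Q^+$ are audited in at most $5X_2(Q)$ rounds.

*Proof.* It suffices to prove this for an arbitrary finite initial segment of the run. The *last round* of a version is the round in which it is removed, or the final round of the segment if it is not removed. Let

- $F$ count the failed attempts in $Q$ with correct inputs;
- $M$ count the removed versions at steps of $Q^+$;
- $H$ count the rounds in which a wrong version at a step of $Q^+$ is audited.

We abbreviate $X_i=X_i(Q)$. Then $F\le\sum_{v\in Q}S_v\le X_1$.

**Step 1: Causes of a repeat.** Suppose $v\in Q$ makes a repeat in round $t$. Consider its status at the start of round $t-1$.

- If it had a retained version, that version was removed in round $t-1$.
- If it was ready, then its attempt failed or its new version was removed. A failure either counts toward $F$ or triggers an audit of a wrong input.
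- Otherwise, some parent had no retained version and acquired one in round $t-1$. Since $v$ had been attempted earlier, this version replaced a removed one.

Each removed version is replaced at most once. Therefore $R(Q)\le F+H+2M$.

**Step 2: Removed versions.** Each wrong retained version has its own $B_{u,j}=1$. So at most $X_2$ wrong versions are ever retained at steps of $Z[Q^+]$, and these include all wrong retained versions at $Q^+$.

A correct version can be removed only in the cone of a convicted correct version. Suppose the latter came from attempt $j$ at $u$. By (1), its cone has size $K\le Y_{u,j}$. If the cone meets $Q^+$, it contains a path from $u$ to $Q^+$, so $\operatorname{dist}(u,Q)\le K\le S_u$. Each version is convicted at most once, so these cones have total size at most $X_1$. Hence $M\le X_1+X_2$.

**Step 3: Audits of wrong versions.** Let $\alpha$ be a wrong retained version at $Q^+$, with audit variable $Y_\alpha$. Call its first $Y_\alpha+1$ audits *early* and the rest *late*. Because its attempt also has $B=1$, all such versions together have at most $X_2$ early audits.

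By (1), the counter of $\alpha$ is positive from audit $Y_\alpha+1$ onward. Suppose $\alpha$ has $m_\alpha\ge1$ late audits. Then its last early audit and all its late audits occupy consecutive rounds, ending in its last round $t_\alpha$.

In round $t_\alpha-1$, its counter was at least $m_\alpha/2$ and it was not convicted. Its cone $K_\alpha$ at that round's rollback phase therefore satisfies $m_\alpha\le2|K_\alpha|$.

For each value of $t_\alpha$, keep only one version with the largest $m_\alpha$. The kept versions still cover every round containing a late audit. Each member of $K_\alpha$ is a wrong version at a step of $Z[Q^+]$, and its last round is $t_\alpha-1$ or $t_\alpha$. It thus belongs to at most two kept cones. Late audits consequently occupy at most $2\cdot2X_2$ rounds, and $H\le5X_2$.

Combining the bounds gives $R(Q)\le3X_1+7X_2$. ∎

Every round contains an attempt. The total number of rounds therefore satisfies $T\le N+R(V)$ and is almost surely finite.

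### B.3 Latency

Call $Q$ *rooted* if it contains the output and every other member has a child in $Q$.

> **Proposition 3 (A witness for delay).** A run lasting $T$ rounds has a rooted set $Q$ with $|Q|\le T$ and $R(Q)\ge T-D$.

*Proof.* **Step 1: A path of first attempts.** Let $g(v)$ be the round of the first attempt at $v$. Let $v_1$ be the output, and let $v_{i+1}$ be a parent of $v_i$ with the largest value of $g$. This ends at a parentless step $v_k$, with $k\le D$ and $g(v_k)=1$. Add a fictitious child $v_0$ of the output, with $g(v_0)=T+1$.

The $T-k$ rounds other than $g(v_1),\ldots,g(v_k)$ lie in the gaps $g(v_{i+1})<t<g(v_i)$. During such a gap, $v_i$ is not ready, and all its proper ancestors have already been attempted.

**Step 2: Covering a gap.** Keep a stack of steps with no retained version, initially containing only $v_i$. At the start of each round of the gap, push a parent of the top step that has no retained version, and continue until the top step is ready. That step makes a repeat. Pop it if it has a retained version at the end of the round. The steps below it were not ready, so they still have none.

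When round $g(v_i)$ begins, all proper ancestors of $v_i$ have retained versions. Every pushed step has therefore been popped. There is at most one pop per round, so the number of pushes is at most the length of the gap.

Let $Q$ consist of $v_1,\ldots,v_k$ and all pushed steps. It is rooted, has size at most $T$, and has a repeat in each of the $T-k$ gap rounds. ∎

A rooted set of size at most $n$ is determined by a depth-first traversal of a spanning tree. Each move chooses one of at most $\Delta$ parents or returns. Padding to $2n$ moves shows that there are at most $(\Delta+1)^{2n}\le\Delta^{4n}$ such sets. Also $\exp(ne^{-\lambda})\le\Delta^n$. Propositions 1–3 and Markov's inequality give

$$\Pr(T\ge D+\sigma)\le\sum_{m\ge\sigma}\Delta^{5(D+m)}e^{-\lambda m/14}.$$

Since $D+m\le(1+D/\sigma)m$, this is at most $\delta/4$ whenever

$$\frac\lambda{14}\ge5\Big(1+\frac D\sigma\Big)\log\Delta+\log2+\frac{\log(4/\delta)}\sigma.\tag{4}$$

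Alternatively, $T-D\le R(V)$ gives $\Pr(T\ge D+\sigma)\le\exp(Ne^{-\lambda}-\lambda\sigma/14)$. This is at most $\delta/4$ whenever

$$\lambda\ge\log\frac N\sigma\qquad\text{and}\qquad\frac\lambda{14}\ge1+\frac{\log(4/\delta)}\sigma.\tag{5}$$

### B.4 Expected Work

Write $X_v=X(\{v\})$. The number $A_v$ of attempts at $v$ is at most $1+7X_v$. For every integer $k\ge1$, Proposition 1 gives

$$\mathbb E[X_v^k]\le k!\,\mathbb E[e^{X_v}-1]\le2\,k!\,e^{-\lambda}.\tag{6}$$

**Step 1: Attempts.** Let $z_v=\lambda\omega(v)$, plus $\log(1/\delta)$ at the output. Attempt $j$ always costs $O(j^2\lambda z_v)$. All repeats at $v$ therefore cost $O(X_v^3\lambda z_v)$, which has expectation $O(z_v)$ by (6).

The first attempt costs $O(z_v)$ unless it reaches its fourth stage. Reaching that stage requires a leaky parent, a flagged screening or admission test, or that no screened candidate has $U\le p$. These events have total probability at most

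$$2\Delta e^{-x}+\frac{\lceil(\log x)/p\rceil}{x^2}+e^{-x}+\frac1x=O(1/\lambda).$$

So the first attempt also has expected cost $O(z_v)$.

**Step 2: Audits.** An audit at $u$ costs $O(\lambda A_u)$. By Proposition 2, wrong versions at $u$ receive at most $5X_2(\{u\})$ audits. By (1), correct versions at $u$ receive at most $S_u\le X_1(\{u\})$ audits prompted by a positive counter.

Every other audit is prompted by a failed attempt at a child $w$, and $w$ has at most $A_w-1\le7X_w$ of those. The audit cost at $u$ is thus

$$O\Big(\lambda(1+X_u)\Big(X_u+\sum_{u\to w}X_w\Big)\Big).$$

By (6) and $X_uX_w\le X_u^2+X_w^2$, its expectation is $O(\lambda e^{-\lambda}(1+\operatorname{out}(u)))=O(\lambda\omega(u))$.

Summing over all steps gives $\mathbb E[W]\le W_0:=C(\lambda N+\log(1/\delta))$, where $C$ depends only on $p,a,b$.

### B.5 Proof of Theorem 1

Choose $x$ to be a sufficiently large constant multiple of $\Lambda+(1/\ell+1/\sigma)\log(1/\delta)$. Then the standing assumptions hold, so does (4) or (5), and $\lambda\ge\log(4N/\delta)/\ell$. Set the work cap to $4W_0/\delta$.

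Given an admissible environment, modify it as follows. Just before the first check of a wrong but unexposed version, switch permanently to error-free checks and error-free generation from correct inputs. The modified environment is admissible for $\ell=\infty$, so B.1–B.4 apply to it. The two runs agree unless the switch occurs.

At a switch, follow wrong inputs backward from the checked version to a first error. This passes through at least $\ell$ wrong retained versions, so there is a directed path of $\ell$ leaky steps. By (2), the switch has probability at most

$$N\Delta^{\ell-1}(2e^{-32\lambda})^\ell\le Ne^{-\lambda\ell}\le\delta/4.$$

For $\ell=\infty$ it never occurs.

In the modified run, the deadline is missed with probability at most $\delta/4$. The cap is exceeded with probability at most $\delta/4$, by Markov's inequality. A wrong answer requires a leaky output step, which has probability at most $2\delta e^{-x}\le\delta/4$ because of its stronger admission tests.

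The original run therefore succeeds with probability at least $1-\delta$. Its expected work is at most $W_0+(\delta/4)(4W_0/\delta)=2W_0$. ∎

### B.6 Proof of Theorem 2

The upper bound is Theorem 1 with $\delta=1/3$. For the lower bound, it suffices to treat the three terms of $\Lambda$ separately.

**Environments.** Each generated version independently has a hidden *slip* with probability $q=1-p$. A version is correct exactly when its derivation has no slip. In environment $\mathcal E_k$, a check at $v$ accepts with probability $b$ if the derivation has a slip at distance less than $k$ from $v$. Otherwise it accepts with probability $a$. Both $\mathcal E_\ell$ and $\mathcal E_\infty$ are admissible.

**Change of measure.** Put $\rho=q/p$ and $r=b/a$. Fix the procedure's internal randomness and a finite history of slips and verdicts. Add slips to some slip-free versions while keeping all verdicts. The procedure makes the same calls in the new history.

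The probability is multiplied by $\rho$ for each added slip. It is also multiplied by at least $r$ for each check whose acceptance probability changes from $a$ to $b$. Consider a tuple of versions selected by the procedure, and the histories in which that tuple is slip-free. Adding slips to a given subset of the tuple is injective on these histories, and different subsets have disjoint images.

**Funnels.** Given $m\le\Delta^k$ steps, a *$k$-level funnel* merges them into one. Level $i$ has $\lceil m/\Delta^i\rceil$ steps, and each step of the preceding level feeds exactly one of them, with fan-in at most $\Delta$. The funnel has at most $m+k$ steps. Put $k_0=\lceil\log_\Delta N\rceil\le D/8$ and $w=\lfloor N/D\rfloor$.

**Step 1: Fan-in.** Let $d=\min\{\Delta,\lfloor N/4\rfloor\}\ge2$. Take $\lfloor N/(4d)\rfloor$ groups, each with $d$ parentless steps feeding one *join*. Merge the joins by a $k_0$-level funnel. This task has at most $N$ steps and depth at most $D$. Use $\mathcal E_\infty$.

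Fix a group. Let $J$ count the generation calls at its join, and let $K$ count the checks at its $d$ parentless steps. Let $E_t$ be the event that the $t$th join call occurs, its inputs are correct, and no earlier version of the join is correct. Success implies some $E_t$. Write $n_u$ for the number of checks at input step $u$ before that call.

On $E_t$, add slips to any subset of the inputs. Only checks of those inputs change their law, since all existing versions at or beyond the join were already wrong. Summing over subsets gives

$$\mathbb E\Big[\mathbf 1_{E_t}\prod_u(1+\rho r^{n_u})\Big]\le\Pr(J\ge t).$$

Define $y$ by $r^y=d^{-1/2}$. If $K\le dy$, convexity gives $\sum_ur^{n_u}\ge\sqrt d$. Since $1+\rho\theta\ge(1+\rho)^\theta=p^{-\theta}$ on $[0,1]$, the product is then at least $p^{-\sqrt d}$. Summing over $t$ yields

$$\Pr(\text{success},\,K\le dy)\le p^{\sqrt d}\,\mathbb E[J].$$

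Hence $\mathbb E[J]\ge p^{-\sqrt d}/3$ or $\mathbb E[K]\ge dy/3$. In either case the group costs $\Omega(d\log d)$. Since $d\ge\max\{2,\Delta/8\}$, summing over groups gives $\Omega(N\log\Delta)$.

**Step 2: Look-back.** If $\ell>D/4$, then $(\log N)/\ell\le\log\Delta$ and Step 1 suffices. It also suffices when $N$ is bounded.

Otherwise take $w$ disjoint chains of $\lceil D/2\rceil$ steps, merged by a $k_0$-level funnel, and use $\mathcal E_\ell$. Let $I$ contain the first $\lfloor D/4\rfloor$ steps of every chain, so that $n=|I|\ge N/16$. For $u\in I$, let $n_u$ count the checks at steps $v$ with $\operatorname{dist}(u,v)<\ell$. No funnel step is that close to $I$, so $\sum_un_u\le\ell W$.

On success, add one slip at a step of $I$ in the returned derivation. This gives

$$\mathbb E\Big[\mathbf 1_{\text{success}}\sum_{u\in I}\rho r^{n_u}\Big]\le1.$$

Define $y$ by $r^y=n^{-1/2}$. By convexity, success with $\sum_un_u\le ny$ has probability at most $1/(\rho\sqrt n)$, which is at most $1/3$ for large $N$. Thus $\mathbb E[W]\ge ny/(3\ell)=\Omega(N(\log N)/\ell)$.

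**Step 3: The deadline.** Put $h=\lfloor D/(8\sigma)\rfloor$. If $h<5$, then $D/\sigma<40$ and Step 1 suffices. Otherwise let $m=\min\{\Delta^h,w\}$.

A *stage* consists of $m$ parallel chains of $h$ steps, followed by an $h$-level funnel. A *component* consists of $2\sigma$ stages in series, with the last step of one stage feeding all chains of the next. Merge $\lfloor w/m\rfloor$ components by a funnel with $D-4\sigma h\ge k_0$ levels.

The task has $D$ levels, each with at most $w$ steps. Each stage has $n=hm\ge5$ chain steps, and the task has at least $N/32$ chain steps in total. Use $\mathcal E_\infty$.

For a given stage, let $\tau$ be the first round in which the preceding stage has a correct final version, with $\tau=0$ for a first stage. Its own final step cannot have a correct version before round $\tau+2h$. Call the stage *on time* if $\tau$ is finite and it has one in that round.

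Success by round $D+s$ allows at most $s$ late stages in each component. More than half of all stages are then on time. The expected fraction of on-time stages is therefore at least $1/3$.

In an on-time stage, each chain step $v$ at position $i$ obtains a correct version in round $\tau+i$. Let $k_v$ count the generation calls for $v$ in that round. Given the earlier rounds and the procedure's randomness, the steps at position $i$ succeed independently, with probabilities at most $1-q^{k_v}\le\exp(-q^{k_v})$. Conditioning on one position after another gives

$$\mathbb E\Big[\mathbf 1_{\text{on time}}\exp\Big(\sum_vq^{k_v}\Big)\Big]\le1.$$

Define $y$ by $q^y=n^{-1/2}$. By convexity, the stage is on time with $\sum_vk_v\le ny$ with probability at most $e^{-\sqrt n}<1/6$. So in expectation at least one sixth of the stages use more than $ny$ calls, and $\mathbb E[W]=\Omega(N\log n)$.

Finally, $h\ge D/(16\sigma)$ and $hw\ge\max\{5,N/(32\sigma)\}$. Therefore

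$$\log n\ge\min\{h\log\Delta,\ \log(hw)\}=\Omega\!\left(\min\left\{\frac{D\log\Delta}\sigma,\ \log\Big(1+\frac N\sigma\Big)\right\}\right).$$

The three steps together give $W^*=\Omega(N\Lambda)$. ∎

### B.7 Proof of Corollary 1

Part (a) is Theorem 1 with $s=\lfloor\varepsilon D\rfloor$. For (c), take $\varepsilon=1$. There are at most $10D$ batches, and a batch of $m$ calls takes $\lceil m/P\rceil$ time units.

For (b), use the parameters of (a), so that $x=O_\varepsilon(1)$. We run the checks of round $t-1$ and the generation calls of round $t$ together in time unit $t$.

**Step 1: Speculation.** When unit $t\ge2$ begins, the state at the start of round $t-1$ and that round's candidates are known. Issue every test the round might need, in its usual order. These are all screening and admission tests of its candidates, and audits of all their inputs and of versions with positive counters.

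Then issue the next attempt's generation calls for every step that might be ready in round $t$, on every possible input tuple. Each parent contributes either its retained version or one of its current candidates. These tuples are consistent, since all candidates were generated from the same retained versions.

Whether a call is actually needed is determined by the answers listed before it. The needed calls therefore form a run of the original procedure in an admissible environment. A run of $T$ rounds takes $T+1$ time units.

**Step 2: Cost.** First take $\ell=\infty$. Tests of candidates at $v$ cost $O_\varepsilon(\omega(v)A_v^3)$. After the first unit, audits or generation calls at $v$ are issued only for rounds in which $v$, a parent, or a child makes an attempt, or $v$ has a positive counter. By B.4, the number of these rounds is at most

$$A_v+5X_v+\sum_{u\to v}A_u+\sum_{v\to u}A_u.$$

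Each costs $O_\varepsilon\big(A_v\prod_{u\to v}A_u\big)$. Since $\Delta$ is fixed, Hölder's inequality and (6) bound the expected cost at $v$ by $O_\varepsilon(1+\operatorname{out}(v))$. The sum over steps is $O_\varepsilon(N)$.

Applying the switch and cap of B.5, with this bound in place of $W_0$, completes the proof for every $\ell\ge\log N$. ∎
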